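\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Beyond Convexity: Free Diffusions That Reach\\ Their Prescribed Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das showed that every compactly supported law with a H\"older density is stationary for the spectral equation of a free diffusion $\dd X=b(X)\,\dd t+f(X)\,\dd S\,f(X)$. He obtained convergence to that law only for convex potentials, and left the well-posedness of the designed equation open. We remove convexity. For every target whose density is a semicircle density times a positive Lipschitz function, we give explicit Lipschitz coefficients for which the spectral law converges to the target in total variation, from every initial operator, at an explicit exponential rate. The restriction on the target is necessary. A compactly supported law is the global exponential attractor of such a diffusion, with smooth coefficients and positive volatility, if and only if its density is a semicircle density times a positive smooth function. If the coefficients may follow a schedule, exponential convergence holds for every bounded compactly supported density, including those with gaps and hard edges. The convergence proof uses a weighted free Fisher information in place of a gradient structure.
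\end{abstract}

\section{Introduction}

A diffusion model for spectra needs a noising process that forgets its input and settles at a known law. For large Hermitian matrices the standard choice is the free Ornstein--Uhlenbeck process, which settles at the semicircular law $\gamma$. To obtain other limits, \citet{Das} considered
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\,\dd t+f(X_t)\,\dd S_t\,f(X_t).
\end{equation}
His main result (Theorem~4.2 there) says that a compactly supported law $\mu_*$ with a H\"older density is a stationary solution of the spectral equation when $b=-f^2H(f^2\mu_*)$, where $H$ is the Hilbert transform.

Stationarity does not say that the process ever approaches $\mu_*$. Das separates three levels: (I) stationarity, (II) exponential relaxation, and (III) well-posedness of \eqref{eq:sde}. He obtains (II) when $f\equiv1$ and the potential of $\mu_*$ is strictly convex, and leaves (III) open in general. We ask for which targets all three levels can be reached.

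\paragraph{Scope.} We treat one self-adjoint variable and its spectral law. The target is given, and both $b$ and $f$ are ours to choose.

\paragraph{Contributions.} There are three results.

\emph{1. A design that relaxes (the central result).} Write the target as $\mu_*=h\gamma$, with $h$ positive and Lipschitz. The choice
\[
\boxed{\;f=h^{-1/2},\qquad b(x)=-\frac{x}{2h(x)}\;}
\]
reaches all three levels, with no convexity or smallness assumption (Theorem~\ref{thm:main}). The rate depends only on $\sup h$.

\emph{2. A characterization.} With smooth time-independent coefficients and $f>0$, the global exponential attractors are exactly the affine images of the laws $h\gamma$ with $h$ smooth and positive (Theorem~\ref{thm:iff}). Gaps are impossible even with Lipschitz coefficients (Proposition~\ref{prop:gap}).

\emph{3. All bounded densities.} Switching between designs at regular intervals gives a well-posed equation that converges exponentially to any prescribed bounded compactly supported density (Theorem~\ref{thm:schedule}). This includes every target of Das's theorem.

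Full proofs are in the appendix.

\section{Background}\label{sec:background}

Let $(\mathcal A,\tau)$ be a filtered tracial $W^*$-probability space with a free Brownian motion $S$. Initial data $X_0$ are bounded, self-adjoint and free from $S$. We write $\mu_t$ for the law of $X_t$, $\psi_t$ for its density when there is one, and
\[
q=f^2,\qquad \eta_t=q\mu_t,\qquad H\nu(x)=\mathrm{p.v.}\!\int\frac{\dd\nu(y)}{x-y},\qquad D\varphi(x,y)=\frac{\varphi(x)-\varphi(y)}{x-y}.
\]
The symbol $\eta_t$ also denotes the density of that measure. The law $\gamma$ has density $\sigma(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$, and $H\gamma(x)=x/2$ on $[-2,2]$.

\paragraph{Well-posedness and the spectral equation.} Call $(b,f)$ a \emph{Lipschitz pair} if $b,f:\R\to\R$ are Lipschitz and $f$ is bounded. Then \eqref{eq:sde} has a unique global norm-continuous self-adjoint solution, and for $\varphi\in C^2$,
\begin{equation}\label{eq:weak}
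\frac{\dd}{\dd t}\int\varphi\,\dd\mu_t=\int b\varphi'\,\dd\mu_t+\frac12\iint D\varphi'\,\dd\eta_t\,\dd\eta_t.
\end{equation}
See \citet[Theorem~1.4 and (2.4)]{WYb}. Let $G_t(z)=\int(z-u)^{-1}\dd\mu_t(u)$ and $g_t(z)=\int(z-u)^{-1}\dd\eta_t(u)$ on the upper half-plane $\C^+$. Then \eqref{eq:weak} gives
\begin{equation}\label{eq:cauchy}
\partial_tG_t=-\partial_z\Big(\frac12g_t^2+\int\frac{b(u)\,\dd\mu_t(u)}{z-u}\Big).
\end{equation}

\paragraph{Stability.} \citet{BS98} prove that
\[
\Big\|\int U\,\dd S\,V\Big\|^2\le8\int\norm U^2\norm V^2\dd t,\qquad
\Big\|\int U\,\dd S\,V\Big\|_2^2=\int\norm U_2^2\norm V_2^2\,\dd t.
\]
Together with $\norm{\phi(X)-\phi(Y)}_2\le\mathrm{Lip}(\phi)\norm{X-Y}_2$ and Gronwall's lemma, this gives the following standard facts for Lipschitz pairs.
\begin{itemize}
\item[(S1)] $\sup_{t\le T}\norm{X_t}$ is bounded in terms of $T$, $\norm{X_0}$, $\norm f_\infty$ and $\sup_x|b(x)|/(1+|x|)$.
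\item[(S2)] $\mu_t$ depends only on $\mu_0$, since the Picard iterates converge in $L^2$. Two solutions satisfy $W_2(\mu_t,\mu_t')\le Ce^{Lt}W_2(\mu_0,\mu_0')$.
\item[(S3)] Suppose $(b_n,f_n)\to(b,f)$ locally uniformly, $X_0^n\to X_0$ in $L^2$, and the solutions $X^n$ are uniformly bounded on $[0,T]$. Then $X_t^n\to X_t$ in $L^2$ for $t\le T$. Only the Lipschitz constants of the limit pair enter the estimate.
\end{itemize}

\paragraph{Free Fisher information.} The free Fisher information of a density $\psi$ is $\frac{4\pi^2}3\int\psi^3$. It does not increase under free convolution \citep{V93,V98}. The free convolution of any law with a semicircular law of variance $v$ has Cauchy transform bounded by $v^{-1/2}$ \citep{Biane}.

\section{Why the existing arguments do not apply}\label{sec:why}

\paragraph{Constant volatility fixes the potential.} If $f\equiv1$, the design drift on the support is $-\frac12V'$ with $V'=2H\mu_*$, and nothing makes $V$ convex. For
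\begin{equation}\label{eq:double}
\mu_*=\frac{x^2+a}{1+a}\,\gamma,\qquad a>0,
\end{equation}
one finds $V'(x)=(x^3+(a-2)x)/(1+a)$, a double well when $a<2$.

\paragraph{Variable volatility loses the usual tools.} For bounded positive non-constant $f$, the spectral flow is not the Wasserstein gradient flow of a pair energy, even with a mobility \citep[Theorem~4.7]{Das}. The contraction criterion of \citet[Theorem~1.12]{WYa} needs a strictly decreasing drift that dominates the variation of the noise coefficient. Our drift $-x/(2h)$ is in general not monotone.

\section{Designing an attracting equilibrium}

The idea is to choose $f$ so that $f^2\mu_*$ is semicircular. Das's formula then gives $b=-\frac12xq$ on the support, and we use this expression on the whole line. Formally, \eqref{eq:weak} becomes
\begin{equation}\label{eq:formal}
h\,\partial_t\eta_t=-\partial_x\big(\eta_t(H\eta_t-x/2)\big),\qquad h=1/q.
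\end{equation}
The right side is that of the free Ornstein--Uhlenbeck flow. So a \emph{local} functional $\int\Phi(x,\eta)\,\dd x$ dissipated by that flow yields a functional $\int\Phi(x,\eta)\,h\,\dd x$ dissipated by \eqref{eq:formal}. Free entropy is not local, but free Fisher information is.

Call $h:\R\to(0,\infty)$ a \emph{profile} if it is Lipschitz, constant near $-\infty$ and near $+\infty$, and $\int h\,\dd\gamma=1$. Put $h_-=\inf h$ and $h_+=\sup h$. Every positive Lipschitz function on $[-2,2]$ with $\gamma$-mean one extends to a profile with the same extremes. For $\mu_*=h\gamma$, with density $\psi_*=h\sigma$, and a law $\mu$ with density $\psi$, define
\begin{equation}\label{eq:E}
\E(\mu)=\frac{4\pi^2}3\int\frac{(\psi-\psi_*)^2(\psi+2\psi_*)}{h^2}\,\dd x+\int(x^2-4)_+\,\dd\mu.
\end{equation}
Set $\E(\mu)=\infty$ if $\mu$ has no density.

\begin{theorem}[Equilibrium design with relaxation]\label{thm:main}
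Let $h$ be a profile, $\mu_*=h\gamma$, $f=h^{-1/2}$ and $b(x)=-x/(2h(x))$. Then $\mu_*$ is stationary for \eqref{eq:sde}, and for every $X_0$ the following hold.
\begin{itemize}
\item[(i)] Equation \eqref{eq:sde} has a unique global solution.
\item[(ii)] $\mu_t$ has a density in $L^3$ for all $t>0$, and $\E(\mu_1)\le\tau(X_0^2)+4(h_+/h_-)^2$.
\item[(iii)] $\E(\mu_t)\le e^{-(t-s)/h_+}\,\E(\mu_s)$ for $0\le s\le t$.
\end{itemize}
Moreover, every law $\mu$ with density $\psi$ satisfies
\begin{equation}\label{eq:pinsker}
\norm{\psi-\psi_*}_{L^1}^2\le3h_+\E(\mu),\qquad W_1(\mu,\mu_*)\le2\sqrt{3h_+\E(\mu)}+\tfrac14\E(\mu).
\end{equation}
Hence $\mu_t\to\mu_*$ in total variation and in $W_1$ at the rate $e^{-t/(2h_+)}$.
\end{theorem}

\begin{proof}[Proof sketch]
Up to a constant, $\E=\int(\frac{4\pi^2}3\eta^3+x^2\eta)\,h\,\dd x$. Its dissipation dominates the Fisher information of $\eta_t$ relative to the semicircle with the same mass as $\eta_t$. That quantity is the integral of a nonnegative function, so inserting the weight $h$ costs at most a factor $h_+$. A maximum principle for $g_t$ supplies the regularity needed for the computation. The full proof is in Appendix~\ref{app:main}.
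\end{proof}

For $h\equiv1$, translates of $\gamma$ give equality in (iii). An affine change of variable moves $[-2,2]$ to any other interval. For the double wells \eqref{eq:double}, the rate is $1/h_+=(1+a)/(4+a)\ge\frac14$, however small the density at the origin becomes.

\begin{example}[Marchenko--Pastur]
For a ratio $c\in(0,1)$ put $a_\pm=(1\pm\sqrt c)^2$. The Marchenko--Pastur density is $1/x$ times the semicircle density on $[a_-,a_+]$. Let $p(x)=\min(\max(x,a_-),a_+)$. Theorem~\ref{thm:main} shows that
\[
\dd X_t=-\tfrac12\,p(X_t)(X_t-1-c)\,\dd t+\sqrt c\;p(X_t)^{1/2}\,\dd S_t\,p(X_t)^{1/2}
\]
is well posed and converges to this law in total variation at the rate $e^{-a_-t/2}$. The drift has no singularity, unlike that of \citet[Example~4.5]{Das}, and $X_0$ need not be positive.
\end{example}

\subsection{Two obstructions: the class of targets is sharp}

Call a compactly supported law $\mu_*$ an \emph{exponential attractor} of a Lipschitz pair if it is stationary and, for every $R$, there are $C,\lambda>0$ such that
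\[
W_1(\mu_t,\mu_*)\le Ce^{-\lambda t}\qquad\text{for all }t\ge0\text{ and all }X_0\text{ with }\norm{X_0}\le R.
\]

\begin{proposition}[No gaps]\label{prop:gap}
An exponential attractor of a Lipschitz pair has connected support.
\end{proposition}

The second obstruction concerns zeros of the density and degenerate edges. Call a Lipschitz pair \emph{smooth} if $f>0$ and $b,f$ are $C^\infty$ with all derivatives of positive order bounded.

\begin{theorem}[Characterization of attracting equilibria]\label{thm:iff}
A compactly supported probability measure $\mu_*$ is an exponential attractor of some smooth pair if and only if
\[
\dd\mu_*=k(x)\sqrt{(x-a_-)(a_+-x)}\;\mathbf 1_{[a_-,a_+]}(x)\,\dd x
\]
for some $a_-<a_+$ and some strictly positive $k\in C^\infty([a_-,a_+])$.
\end{theorem}

Both proofs (Appendix~\ref{app:obs}) perturb $\mu_*$ by a small mass $\delta$. If convergence were exponential, only $o(\delta)$ of that mass could cross a gap in the required direction. Likewise, a background density of size $\delta$ could not be cleared from a degenerate point.

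\subsection{What can a schedule reach?}

Both obstructions concern time-independent coefficients. They disappear if the design may be updated along the way. We normalize the support by an affine map.

\begin{theorem}[All bounded densities]\label{thm:schedule}
Let $\psi_*$ be a bounded probability density supported in $[-1,1]$. Put $\Gamma=4\norm{\psi_*}_\infty$ and $\ell=\Gamma\log64$. There are profiles $h_0,h_1,\dots$, with $2^{-n}\le h_n\le\Gamma$ and $h_n\sigma\to\psi_*$ a.e., for which the following holds. The equation
\[
\dd X_t=-\tfrac12X_t\,h_n(X_t)^{-1}\,\dd t+h_n(X_t)^{-1/2}\,\dd S_t\,h_n(X_t)^{-1/2},\qquad n=\lfloor t/\ell\rfloor,
\]
has a unique global solution for every $X_0$, and
\[
\norm{\psi_t-\psi_*}_{L^1}\le C(1+\norm{X_0}_2)\,e^{-t/(12\Gamma)}\qquad(t>0),
\]
where $C$ depends only on $\Gamma$.
\end{theorem}

The schedule does not depend on $X_0$. Its coefficients converge to finite limits at almost every point where $\psi_*>0$, so the rate is not obtained by speeding up the clock. The proof is in Appendix~\ref{app:schedule}.

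\section{Related work}

\textbf{Prescribed equilibria.} The design problem for \eqref{eq:sde} and the formula $b=-f^2H(f^2\mu_*)$ are due to \citet{Das}. Our coefficients are a particular member of his family, extended off the support. \citet{Diez} obtains free diffusions with a given invariant law from free Stein kernels, with a different form of noise. For classical scalar diffusions, multiplying the generator by $1/h$ is a random time change that multiplies the invariant density by $h$. Our design is modeled on this device.

\textbf{Relaxation of free diffusions.} With constant volatility, convergence under convexity is treated by \citet{GS} and \citet{LLX}. \citet{BS01} observed that it can fail without convexity. \citet{DGM} prove convergence for quartic double wells whose equilibrium has connected support, and \citet{Mustapha} obtains rates for certain non-convex quartic potentials. For variable volatility, \citet{WYa,WYb} prove well-posedness, matrix approximation, and convergence under dissipativity. Part (i) of Theorem~\ref{thm:main} is an application of their theory.

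\textbf{Methods.} Comparing weighted and unweighted integrals of a nonnegative Bregman divergence is the perturbation argument of \citet{HS}. Lemma~\ref{lem:costa} is the infinitesimal form of the free Stam inequality \citep{V98}, and its Cauchy--Schwarz step parallels \citet{Villani}. Complex characteristics are a standard tool for the Dyson flow \citep{RS,Biane}. Writing a stationary density as the square root of the negative part of a regular function is familiar from \citet{DKM}.

\section{Limitations}

Theorem~\ref{thm:main} uses one particular volatility. We do not know whether relaxation can be arranged for every prescribed $f$. Theorem~\ref{thm:iff} concerns smooth coefficients and exponential rates. It does not exclude slower convergence, or time-independent singular designs, for other targets. In Theorem~\ref{thm:schedule} the volatility is bounded on finite time intervals, but it grows without bound where the target has no mass. We do not treat time reversal, score estimation or several noncommuting variables.

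\section{Conclusion}

Choosing the volatility so that $f^2\mu_*$ is semicircular turns a prescribed stationary law into a global exponential attractor of a well-posed free diffusion. Convexity of the potential plays no role. For smooth time-independent designs, the exact requirements are connected support, a smooth positive density in the interior, and regular square-root edges. With a schedule, a bounded compactly supported density is enough.

\appendix
\section*{Appendix}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:obs} proves Proposition~\ref{prop:gap} and Theorem~\ref{thm:iff}. Appendix~\ref{app:schedule} proves Theorem~\ref{thm:schedule}.

\section{Proof of the relaxation theorem}\label{app:main}

In this section $q=1/h$ and $b=-xq/2$. For a law $\mu$ with density $\psi$, put $\eta=q\psi$ and
\[
M=\int\eta,\qquad U=\int x^2\eta,\qquad J=\frac{4\pi^2}3\int\eta^3,\qquad \mathcal C=\frac{4\pi^2}3\int q^2\psi^3=\frac{4\pi^2}3\int\eta^3h.
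\]

\subsection{Two functional inequalities}

\begin{lemma}\label{lem:HS}
We have $\E(\mu)=\mathcal C+\int x^2\dd\mu-c_h$, where $c_h=\int(\frac{4\pi^2}3\sigma^3+x^2\sigma)h>0$. Moreover $\E(\mu)\le h_+(J+U-2M^2)$, and \eqref{eq:pinsker} holds.
\end{lemma}

\begin{proof}
We may assume that $J$ and $U$ are finite. Let $\Phi(x,u)=\frac{4\pi^2}3u^3+x^2u$. For $m>0$, the minimizer of $u\mapsto\Phi(x,u)-4mu$ on $[0,\infty)$ is $\sigma_m(x)=\frac1{2\pi}\sqrt{(4m-x^2)_+}$. Thus, for $u\ge0$,
\[
B_m(x,u):=\Phi(x,u)-\Phi(x,\sigma_m(x))-4m(u-\sigma_m(x))\ge0.
\]
Expanding gives $B_1(x,u)=\frac{4\pi^2}3(u-\sigma)^2(u+2\sigma)+(x^2-4)_+u$, so $\E=\int B_1(x,\eta)h$. Since $\int(\eta-\sigma)h=0$, for every $m$ we get
\[
\E=\int\big[\Phi(x,\eta)-\Phi(x,\sigma)\big]h=\int\big[B_m(x,\eta)-B_m(x,\sigma)\big]h\le h_+\int B_m(x,\eta).
\]
The first equality is the first claim. We have $\int\sigma_m=m$ and $\int x^2\sigma_m=\frac{4\pi^2}3\int\sigma_m^3=m^2$. So the choice $m=M$ gives $\int B_M(x,\eta)=J+U-2M^2$, which proves the second claim.

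Next, $\norm{\psi-\psi_*}_{L^1}=2\int(\psi_*-\psi)_+\le2\int_{-2}^2|\eta-\sigma|h$. By Cauchy--Schwarz,
\[
\norm{\psi-\psi_*}_{L^1}^2\le4\int(\eta-\sigma)^2\sigma h\,\int_{-2}^2\frac h\sigma\le4\cdot\frac{3\E}{8\pi^2}\cdot2\pi^2h_+=3h_+\E.
\]
Finally, $W_1(\mu,\mu_*)\le\int|x|\,|\psi-\psi_*|\le2\norm{\psi-\psi_*}_{L^1}+\int(|x|-2)_+\dd\mu$, and the last term is at most $\E/4$.
\end{proof}

\begin{lemma}\label{lem:costa}
Let $g$ be the Cauchy transform of a compactly supported positive measure of mass $M>0$. Fix $\eps>0$, write $g(x+i\eps)=\xi(x)-i\pi\eta(x)$, and put $J=\frac{4\pi^2}3\int\eta^3$. Then
\[
\frac{8\pi^2}3\int\eta^3\xi'\ge\frac{J^2}{M^2}.
\]
\end{lemma}

\begin{proof}
The functions $\xi,\eta$ are smooth with bounded derivatives, $\eta=O(x^{-2})$, and $\int\eta=M$. Both $g(\cdot+i\eps)$ and its square lie in the Hardy space $H^2(\C^+)$. Hence $\xi=H\eta$ and $\xi^2-\pi^2\eta^2=2H(\eta\xi)$, so that
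\begin{equation}\label{eq:tricomi}
\int D\xi(x,y)\,\eta(y)\,\dd y=\xi^2-H(\eta\xi)=\tfrac12(\xi^2+\pi^2\eta^2).
\end{equation}
By symmetry, $\iint D\xi\;\eta\otimes\eta=2\int\xi^2\eta$. Comparing with the integral of \eqref{eq:tricomi} against $\eta$ gives $\int\xi^2\eta=J/4$. Therefore $\iint D\xi\;\eta\otimes\eta=J/2$.

Now differentiate \eqref{eq:tricomi}, using $\partial_xD\xi=(\xi'(x)-D\xi)/(x-y)$. The terms $\xi\xi'$ cancel, leaving
\[
\mathrm{p.v.}\!\int\frac{D\xi(x,y)}{x-y}\,\eta(y)\,\dd y=-\pi^2\eta\eta'.
\]
Multiply by $2\xi\eta$, integrate and symmetrize:
\[
\iint(D\xi)^2\,\eta\otimes\eta=-2\pi^2\int\xi\eta^2\eta'=\frac{2\pi^2}3\int\eta^3\xi'.
\]
By Cauchy--Schwarz, the left side is at least $(J/2)^2/M^2$.
\end{proof}

\subsection{Dissipation for regular data}

Fix $T$. In this subsection we assume that
\begin{itemize}
\item $\norm{X_t}\le R$ for $t\le T$;
\item $q$ agrees on $[-R-2,R+2]$ with a real polynomial, denoted $q(z)$ for complex $z$;
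\item $G_0$ is bounded on $\C^+$.
\end{itemize}
Constants may depend on these data, but not on $\eps$. By \eqref{eq:cauchy},
\begin{equation}\label{eq:burgers}
\partial_tG_t=-\tfrac12\partial_z(g_t^2-zg_t),\qquad g_t=qG_t-r_t,\qquad r_t(z)=\int Dq(z,u)\,\dd\mu_t(u).
\end{equation}
Here $r_t$ is a real polynomial in $z$, whose coefficients are $C^1$ in $t$ by \eqref{eq:weak}.

\begin{lemma}\label{lem:max}
The functions $g_t$ and $G_t$ are bounded on $\C^+$, uniformly for $t\le T$.
\end{lemma}

\begin{proof}
Take $\eps$ small enough that $\Re q(x+i\eps)\ge c>0$ for $|x|\le R+1$. Let $N(t)=\max_x|g_t(x+i\eps)|$. This is also the maximum of $|g_t|$ on $\{\Im z\ge\eps\}$. It is Lipschitz in $t$ by \eqref{eq:weak}. Since $|g_t(z)|\le\norm q_\infty/\mathrm{dist}(z,[-R,R])$, we have $\eps N\le C$. Together with $g_0=qG_0-r_0$, the same bound gives $N(0)\le C$.

Suppose that $N(t)>1+\norm q_\infty$, and let $z=x+i\eps$ be a maximum point. Then $|x|\le R+1$. At $z$, the horizontal derivative of $\log|g_t|$ is zero and the vertical derivative is nonpositive. So $g_t'/g_t=i\kappa$ with $\kappa\ge0$, and \eqref{eq:burgers} gives
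\[
\partial_t\log|g_t(z)|\le\kappa\,\Im\big[q(z)(g_t-z/2)\big]+C\le\kappa\,(-cv+C\eps N)+C,\qquad v:=-\Im g_t(z).
\]
We also have $|g_t'(z)|\le\int|z-u|^{-2}\dd\eta_t(u)=v/\eps$, that is, $\kappa\le v/(\eps N)$. If $-cv+C\eps N$ is positive, then $\kappa\le C/c$, and the product is bounded because $\eps N\le C$. Otherwise the product is nonpositive.

Hence $N'\le CN$ at almost every time at which $N>1+\norm q_\infty$. This bounds $g_t$ independently of $\eps$. Then $G_t=(g_t+r_t)/q$ is bounded near $[-R,R]$, and it is trivially bounded elsewhere.
\end{proof}

In particular, the densities $\psi_t$ exist and are uniformly bounded.

\begin{lemma}\label{lem:diss}
For $0\le s\le t\le T$,
\[
\mathcal C(t)-\mathcal C(s)\le\int_s^t\Big(J-\frac{J^2}{M^2}\Big)\dd t'.
\]
\end{lemma}

\begin{proof}
Write $g_t(x+i\eps)=\xi_\eps-i\pi\eta_\eps$ and $\psi_\eps=-\frac1\pi\Im G_t(x+i\eps)$. Taking imaginary parts in \eqref{eq:burgers} gives
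\[
\partial_t\psi_\eps=-(\eta_\eps\xi_\eps)'+\tfrac12(x\eta_\eps)'-\tfrac{\eps}{2\pi}\xi_\eps'.
\]
After integration by parts,
\[
\frac{\dd}{\dd t}\,\frac{4\pi^2}3\int q^2\psi_\eps^3=-\frac{8\pi^2}3\int\eta_\eps^3\xi_\eps'+\frac{4\pi^2}3\int\eta_\eps^3+e_\eps(t),
\]
where
\[
e_\eps(t)=4\pi^2\int\big(q^2\psi_\eps^2-\eta_\eps^2\big)\partial_t\psi_\eps-2\pi\eps\int\eta_\eps^2\xi_\eps'.
\]
On $|x|>R+1$, the functions $\psi_\eps,\eta_\eps$ are $O(\eps x^{-2})$, while $\partial_t\psi_\eps$ and $\xi_\eps'$ are bounded. On $|x|\le R+1$, Lemma~\ref{lem:max} and \eqref{eq:burgers} give $\eta_\eps-q(x)\psi_\eps=O(\eps)$ and $|\partial_t\psi_\eps|\le C(1+|g_t'|)$. Thus
\[
|e_\eps(t)|\le C\eps+C\int_{-R-1}^{R+1}\eps\,|g_t'(x+i\eps)|\,\dd x.
\]
By Cauchy's estimate, the integrand is uniformly bounded, and it tends to zero wherever $g_t$ has a nontangential limit. By Fatou's theorem this is the case for almost every $x$. So $\int_s^t|e_\eps|\to0$.

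Apply Lemma~\ref{lem:costa}, integrate in time and let $\eps\to0$. The mass of $\eta_\eps$ is $M$, and the Poisson integrals $\psi_\eps,\eta_\eps$ converge in $L^3$ with uniformly bounded norms. Dominated convergence finishes the proof.
\end{proof}

We use the following comparison principle. Let $u\ge0$ be bounded and measurable, with $u(t)-u(s)\le\int_s^tF(u)$ for all $s\le t$, where $F$ is continuous and nonincreasing on $[0,\infty)$. Let $v\ge0$ be $C^1$ with $v'\ge F(v)$ and $u(s_0)\le v(s_0)$. Then $u(t)\le v(t)$ for $t\ge s_0$. Indeed, let $s$ be the supremum of the times in $[s_0,t]$ at which $u\le v$. The integral inequality excludes upward jumps, so $u(s)\le v(s)$. It then gives $(u-v)(t)\le\int_s^t(F(u)-F(v))\le0$.

By \eqref{eq:weak}, $\frac{\dd}{\dd t}\int x^2\dd\mu_t=M^2-U$. Add this to Lemma~\ref{lem:diss}, and note that Lemma~\ref{lem:HS} gives
\[
J-\frac{J^2}{M^2}+M^2-U=-(J+U-2M^2)-\Big(\frac JM-M\Big)^2\le-\frac{\E}{h_+}.
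\]
The comparison principle yields
\begin{equation}\label{eq:decay}
\E(\mu_t)\le e^{-t/h_+}\E(\mu_0).
\end{equation}
Next, $M\le1/h_-$ and $\mathcal C\le h_+J$ imply
\[
J-\frac{J^2}{M^2}\le\frac1{2h_-^2}-\frac{h_-^2}2J^2\le\frac1{2h_-^2}-\frac{h_-^2}{2h_+^2}\,\mathcal C^2.
\]
A second use of the comparison principle, and the equation for the second moment, give
\begin{equation}\label{eq:smoothing}
\mathcal C(t)\le\frac{h_+}{h_-^2}+\frac{2h_+^2}{h_-^2\,t},\qquad \int x^2\dd\mu_t\le\tau(X_0^2)+\frac t{h_-^2}.
\end{equation}
The auxiliary constants of this subsection do not appear in \eqref{eq:decay} or \eqref{eq:smoothing}.

\subsection{General data}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $h$ is constant near $\pm\infty$, $(b,f)$ is a Lipschitz pair. This gives (i), and \eqref{eq:pinsker} is part of Lemma~\ref{lem:HS}.

Fix $T$. Enlarging the algebra if necessary, let $Z$ be a standard semicircular element free from $X_0$ and $S$, and put $X_0^n=X_0+Z/n$. Its law has a bounded Cauchy transform. By (S1), there is an $R$ that bounds on $[0,T]$ the solutions started from any $X_0^n$, for every profile bounded below by $h_-/2$. Enlarge $R$ so that $h$ is constant on each side of $[-R,R]$.

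Choose $q_n\to q$ uniformly, with $q_n$ continuous, polynomial on $[-R-2,R+2]$ and constant on each side. After multiplying $q_n$ by constants tending to one, $1/q_n$ is a profile for large $n$. The corresponding solutions $X^n$ satisfy \eqref{eq:decay} and \eqref{eq:smoothing} with these profiles. By (S3), $\mu_t^n\to\mu_t$ weakly, and all these laws are supported in $[-R,R]$.

For $t>0$, \eqref{eq:smoothing} bounds $\psi_t^n$ in $L^3$. So $\mu_t$ has a density and $\psi_t^n\to\psi_t$ weakly in $L^3$. Since $q_n\to q$ uniformly,
\[
\int q^2\psi_t^3\le\liminf_n\int q_n^2(\psi_t^n)^3.
\]
Hence \eqref{eq:smoothing} holds for $X$. At $t=1$ it gives (ii), because $h_+\ge1$ and $c_h>0$.

If $\E(\mu_0)<\infty$, monotonicity of the free Fisher information gives $\norm{\psi_0^n}_{L^3}\le\norm{\psi_0}_{L^3}$. Weak convergence and uniform convexity then imply $\psi_0^n\to\psi_0$ strongly in $L^3$. So the right side of \eqref{eq:decay} converges, and \eqref{eq:decay} holds for $X$. Restarting the equation at time $s$ gives (iii). Finally, $\E$ vanishes only at $\mu_*$, so (iii) shows that $\mu_*$ is stationary.
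\end{proof}

\section{The two obstructions}\label{app:obs}

Let $\mu_*$ be an exponential attractor of a Lipschitz pair, and put $\eta_*=q\mu_*$. Fix a compactly supported law $\rho$, start from
\[
\mu_0=(1-\delta)\mu_*+\delta\rho,\qquad0<\delta<1,
\]
and set $d_t=W_1(\mu_t,\mu_*)$. By (S2), $d_t\le C\sqrt\delta\,e^{Lt}$. By assumption, $d_t\le Ce^{-\lambda t}$. A weighted geometric mean of these bounds gives $\theta,\kappa>0$ and $C_0$, independent of $\delta$, such that
\begin{equation}\label{eq:holder}
d_t\le C_0\,\delta^\theta e^{-4\kappa t}.
\end{equation}
All constants below are independent of $\delta$ and of time.

\subsection{Gaps}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Suppose that an open interval $O$ is disjoint from $\supp\mu_*$ and that $\mu_*$ has mass on both sides of it. The velocity $V=b+qH\eta_*$ is continuous on $O$. After a reflection if necessary, there is a nondegenerate interval $I=[\alpha,\beta]\subset O$ on which either $V\ge c>0$ or $V\equiv0$. Take for $\rho$ the point mass at $\max\supp\mu_*$. Put $p(x)=((x-\alpha)(\beta-x))_+$, and fix an integer $k\ge3$ with $\theta(k+1)>2$.

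Let $j\ge1$, and let $\varphi\in C^2$ satisfy $|\varphi'|\le Cp^j$ and $|D\varphi'(x,y)|\le C(p(x)^j+p(y)^j)$. We claim that
\begin{equation}\label{eq:local}
\frac{\dd}{\dd t}\int\varphi\,\dd\mu_t=\int_I\varphi'V\,\dd\mu_t+O\Big(d_t\int p^j\,\dd\mu_t\Big).
\end{equation}
Choose a Lipschitz cutoff $0\le\zeta\le1$, supported in the gap and equal to one near $I$. In \eqref{eq:weak}, split $\eta_t=\zeta\eta_t+(1-\zeta)\eta_t$. The term with two factors $1-\zeta$ vanishes. The term with two factors $\zeta$ belongs to the error, since $\int\zeta\,\dd\eta_t\le Cd_t$. The mixed terms equal
\[
\int\varphi'(x)q(x)\int\frac{(1-\zeta(y))q(y)}{x-y}\,\dd\mu_t(y)\,\dd\mu_t(x).
\]
The inner integrand is Lipschitz in $y$, uniformly for $x\in I$. So the inner integral is $H\eta_*(x)+O(d_t)$, which proves \eqref{eq:local}.

Let $\chi(x)=\int_{-\infty}^xp^k$. Then \eqref{eq:local} applies to $\chi$ with $j=k-1$. If $V\ge c$ on $I$, then
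\[
\frac{\dd}{\dd t}\int\chi\,\dd\mu_t\ge\int\big(cp^k-Cd_tp^{k-1}\big)\dd\mu_t\ge-Cd_t^k.
\]
If $V\equiv0$ on $I$, put $u(t)=\int p^k\dd\mu_t$, so that $u(0)=0$. Applying \eqref{eq:local} to $p^k$ with $j=k-2$, and then Jensen's inequality, gives $u'\le Cd_tu^{1-2/k}$. Hence $u^{2/k}\le C\delta^\theta$ by \eqref{eq:holder}, and
\[
\frac{\dd}{\dd t}\int\chi\,\dd\mu_t\ge-Cd_tu^{1-1/k}\ge-Cd_t\,\delta^{\theta(k-1)/2}.
\]
In both cases, integration over $[0,\infty)$ gives
\[
\int\chi\,\dd\mu_0-\int\chi\,\dd\mu_*\le C\delta^{\theta(k+1)/2}=o(\delta).
\]
But the left side equals $\delta\,\chi(\beta)\,\mu_*((-\infty,\alpha))$, a positive multiple of $\delta$. This is a contradiction.
\end{proof}

\subsection{Degenerate points}

Now let the pair be smooth, put $W=-b/q$, and write $z=x+iy$. By Borel's lemma, $q$ and $W$ extend to $C^\infty$ functions on $\C$ whose $\bar\partial$-derivatives vanish to infinite order on $\R$. We keep the same names for these almost analytic extensions. For $\phi\in\{q,W\}$ and $u\in\R$,
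\[
D\phi(z,u)=\int_0^1\partial\phi(u+s(z-u))\,\dd s+\frac{\bar z-u}{z-u}\int_0^1\bar\partial\phi(u+s(z-u))\,\dd s.
\]
The last integral vanishes to infinite order at $y=0$. So $D\phi$ is smooth on $\C\times\R$, real for real $z$, and almost analytic in $z$. Define
\[
A_t=g_t-W,\qquad Q_t=W^2-2\int DW(z,u)\,\dd\eta_t(u),\qquad r_t=\int Dq(z,u)\,\dd\mu_t(u).
\]
On $\C^+$ we have $g_t=qG_t-r_t$ and
\begin{equation}\label{eq:AQ}
A_t^2-Q_t=g_t^2+2\int\frac{b(u)\,\dd\mu_t(u)}{z-u}.
\end{equation}
Thus \eqref{eq:cauchy} becomes
\begin{equation}\label{eq:A}
\partial_tA_t+qA_t\,\partial_xA_t=F_t,\qquad F_t:=\tfrac12q\,\partial_xQ_t-\partial_tr_t.
\end{equation}
A star denotes the same objects for $\mu_*$. By stationarity and \eqref{eq:cauchy}, the right side of \eqref{eq:AQ} is constant for $\mu_*$. It vanishes at infinity, so
\begin{equation}\label{eq:stat}
A_*^2=Q_*\ \text{ on }\C^+,\qquad F_*=\tfrac12q\,\partial_xQ_*.
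\end{equation}

Expressing $\partial_tr_t$ through \eqref{eq:weak} shows that $F_t$ is smooth on all of $\C$ and real on $\R$. It is a sum of integrals of fixed kernels against $\mu_t$ and $\mu_t\otimes\mu_t$. These kernels and their $z$-derivatives are globally Lipschitz in the integration variables, locally uniformly in $z$. For large $|u|$ this follows from the bounds on the derivatives of $b$ and $f$ and the formula $q(u)DW(z,u)=(W(z)q(u)+b(u))/(z-u)$. So on every disc $B$,
\begin{equation}\label{eq:Fclose}
\norm{F_t-F_*}_{C^1(B)}\le C_B\,d_t.
\end{equation}

\begin{lemma}\label{lem:triple}
There is no $x_0\in\R$ with $Q_*(x_0)=Q_*'(x_0)=Q_*''(x_0)=0$.
\end{lemma}

\begin{proof}
Suppose there is one, and translate so that $x_0=0$. Since $Q_*$ is almost analytic, all its partial derivatives of order at most two vanish at $0$. Using \eqref{eq:stat}, \eqref{eq:Fclose} and the fact that $F_t$ is real on $\R$, we get, for $z\in\C^+$ with $|z|\le1$,
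\begin{equation}\label{eq:Fbounds}
|A_*(z)|\le C|z|^{3/2},\qquad|F_t(z)|\le C(|z|^2+d_t),\qquad|\Im F_t(z)|\le C(|z|+d_t)\,y.
\end{equation}
Take $\rho$ uniform on $[-2,2]$, and put $\eps=C_0\delta^\theta$. We first fix $\delta$ small and then take $T$ large. Let $y_T=e^{-\kappa T}$, and solve
\[
\dot z=q(z)A_t(z),\qquad z(T)=iy_T,
\]
backward in time. Put $a(t)=A_t(z(t))$ and $y(t)=\Im z(t)$. Since $|g_T-g_*|(iy_T)\le Cd_T/y_T^2\le Cy_T^2$, we have $|a(T)|\le Cy_T^{3/2}$. Since $\bar\partial A_t=-\bar\partial W$, equation \eqref{eq:A} gives
\[
\dot a=F_t(z)+2i\,\bar\partial W(z)\,\Im\dot z.
\]

Consider the maximal interval ending at $T$, within $[0,T]$, on which
\begin{equation}\label{eq:boot}
|z(t)|\le\sqrt\eps\,e^{-\kappa t/2},\qquad|a(t)|\le1,\qquad y_T/2\le y(t)\le2y_T.
\end{equation}
For large $T$ these inequalities are strict at $t=T$. On this interval the last term in $\dot a$ is $O(y^2)$. So \eqref{eq:Fbounds} and \eqref{eq:holder} give
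\[
|\dot a|\le C\eps e^{-\kappa t},\qquad|\Im\dot a|\le C\sqrt\eps\,e^{-\kappa t/2}y_T.
\]
Assume that $e^{-\kappa T/2}\le\eps$. Integrating from $t$ to $T$, we obtain
\[
|a(t)|\le C\eps e^{-\kappa t},\qquad|z(t)|\le C\eps e^{-\kappa t/2},\qquad|\Im a(t)|\le Cy_T\big(e^{-\kappa T/2}+\sqrt\eps\,e^{-\kappa t/2}\big).
\]
Since $\Im q(z)=O(y)$, we have $|\dot y|\le C|\Im a|+Cy|a|$, and therefore
\[
|y(t)-y_T|\le Cy_T\big(Te^{-\kappa T/2}+\sqrt\eps\big).
\]
For small $\eps$ and large $T$, these bounds strictly improve \eqref{eq:boot}. Hence they hold on all of $[0,T]$.

At $t=0$ they give $|\Im g_0(z(0))|\le|\Im a(0)|+|\Im W(z(0))|\le Cy_T$. On the other hand, $\eta_0\ge\delta q\rho$ implies $|\Im g_0(z)|\ge c\delta$ for all $z\in\C^+$ with $|z|\le1$. Letting $T\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{Sufficiency.} After an affine change of variable, $\mu_*=h\gamma$ with $h$ smooth and positive on $[-2,2]$. Extend $h$ to a smooth profile. The pair of Theorem~\ref{thm:main} is then smooth. That theorem gives the required bound for $t\ge1$, and (S1) gives it for $t\le1$.

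\emph{Necessity.} By \eqref{eq:stat}, $g_*$ is bounded near the support. Stieltjes inversion shows that $\mu_*$ has the density
\[
\psi_*=\frac{\sqrt{(-Q_*)_+}}{\pi q}.
\]
By Proposition~\ref{prop:gap}, its support is an interval $[a_-,a_+]$. Thus $Q_*\le0$ on this interval and $Q_*\ge0$ on the rest of $\R$. In particular $Q_*(a_\pm)=0$. If $Q_*'$ vanished at an endpoint, these signs would force $Q_*''$ to vanish there too, contrary to Lemma~\ref{lem:triple}. So both endpoints are simple zeros.

Suppose that $Q_*(x_0)=0$ at an interior point. This is a local maximum, so $Q_*'(x_0)=0$, and $Q_*''(x_0)=-2c^2<0$ by Lemma~\ref{lem:triple}. By almost analyticity and \eqref{eq:stat}, $A_*(z)^2/(z-x_0)^2\to-c^2$ as $z\to x_0$ in $\C^+$. Half-discs are connected, so $A_*(z)/(z-x_0)$ tends to one of the two values $\pm ic$.

However, $\Im A_*\le-\Im W\le Cy$ near $x_0$. Approaching $x_0$ along the ray of angle $\vartheta$ gives $\pm c\cos\vartheta\le C\sin\vartheta$ for all $\vartheta\in(0,\pi)$, with a fixed sign. This fails near $0$ or near $\pi$.

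Hence $-Q_*(x)/((x-a_-)(a_+-x))$ is smooth and strictly positive on $[a_-,a_+]$, and $\psi_*$ has the stated form.
\end{proof}

\section{Proof of the schedule theorem}\label{app:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
\emph{The profiles.} Note that $\Gamma\ge2$, and that $\sigma>\frac14$ on $[-1.1,1.1]$. For $n\ge1$, mollify $\psi_*$ to a smooth probability density $\phi_n$ supported in $[-1.1,1.1]$, with $\phi_n\le\norm{\psi_*}_\infty$ and $\norm{\phi_n-\psi_*}_{L^1}\le4^{-n}$. Define
\[
h_0=1,\qquad h_n=\tfrac12\big(h_{n-1}+\phi_n/\sigma\big),
\]
where $\phi_n/\sigma$ is extended by zero. These are profiles with $2^{-n}\le h_n\le\Gamma$ and $h_{n-1}\le2h_n$. The errors $e_n=\norm{h_n\sigma-\psi_*}_{L^1}$ satisfy $e_0\le2$ and $e_n\le\frac12(e_{n-1}+4^{-n})$. Hence
\begin{equation}\label{eq:en}
e_n\le3\cdot2^{-n},\qquad\int|h_n-h_{n-1}|\,\dd\gamma\le9\cdot2^{-n}.
\end{equation}
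The errors are summable, so $h_n\sigma\to\psi_*$ a.e. Existence and uniqueness follow from Theorem~\ref{thm:main}(i) on successive time intervals.

\emph{The cost of a switch.} Let $\E_n$ be the functional \eqref{eq:E} for the profile $h_n$ and the target $h_n\gamma$. Put $\beta(u,v)=(u-v)^2(u+2v)$ for $u,v\ge0$. The identity
\[
(u^{3/2}-v^{3/2})^2=(u-v)^2\Big(u+v+\frac{uv}{(\sqrt u+\sqrt v)^2}\Big)
\]
shows that $\frac12\beta(u,v)\le(u^{3/2}-v^{3/2})^2\le\beta(u,v)$. Therefore $\beta(u,w)\le4\beta(u,v)+4\beta(v,w)$. Also, $h_{n-1}\le2h_n$ and $\pi\sigma\le1$ give
\[
\pi^2\beta(h_{n-1}\sigma,h_n\sigma)\le4h_n^2\,|h_n-h_{n-1}|\,\sigma.
\]
Combining these bounds with $h_n^{-2}\le4h_{n-1}^{-2}$ and \eqref{eq:en}, we get, for every law $\mu$,
\[
\E_n(\mu)\le16\,\E_{n-1}(\mu)+\frac{64}3\int|h_n-h_{n-1}|\,\dd\gamma\le16\,\E_{n-1}(\mu)+192\cdot2^{-n}.
\]

\emph{Iteration.} Let $E_n=\E_n(\mu_{n\ell})$. Since $\ell\ge1$, Theorem~\ref{thm:main}(ii) and (iii) give $E_1\le16(\tau(X_0^2)+4)+96$. Each stage contracts its own functional by a factor at most $e^{-\ell/\Gamma}=\frac1{64}$. So $E_n\le\frac14E_{n-1}+192\cdot2^{-n}$ for $n\ge2$, and by induction $E_n\le2^{-n}\max(2E_1,384)$.

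For $n=\lfloor t/\ell\rfloor\ge1$, Theorem~\ref{thm:main}(iii), \eqref{eq:pinsker} and \eqref{eq:en} now give
\[
\norm{\psi_t-\psi_*}_{L^1}\le\sqrt{3\Gamma E_n}+e_n\le C(1+\norm{X_0}_2)\,2^{-n/2}.
\]
For $n=0$ the final bound is trivial. Since $2^{-n/2}\le\sqrt2\,e^{-t/(12\Gamma)}$, the theorem follows.
\end{proof}

\end{document}
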